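\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bY}{\mathbf{Y}}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of the Unified Inner Bound for Two-Receiver Broadcast Channels with Receiver Message Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the inner bound of Asadi, Ong, and Johnson for the two-receiver discrete memoryless broadcast channel with receiver message side information. We let every satellite codeword choose its cloud centre at random. The codebook sizes can then be written down explicitly, and each of the five inequalities of the bound supplies one requirement of the code. The proof needs no rate splitting, Fourier--Motzkin elimination, typical sets, time sharing, or case distinction. Its only outside tools are Jensen's inequality, Markov's inequality, and the weak law of large numbers. We also rederive the capacity regions of the deterministic and the more capable channels, for finite alphabets and positive capacity to each receiver.
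\end{abstract}

\section{Introduction}
We study broadcast channels~\cite{Cover} with two receivers, each of which already knows part of what the other one requests. The main theorem of Asadi, Ong, and Johnson~\cite[Theorem~1]{AOJ} is an inner bound for this problem, and their capacity results rest on it. Without side information, it is Marton's bound~\cite{Marton} in the form of Liang and Kramer~\cite{LK}, which a recent preprint shows is not tight in general~\cite{HLL}. The earlier proofs closest to ours, of this bound or of its relatives, are of two kinds.
\begin{enumerate}
\item The messages determine the cloud centre. Parts of the private messages are moved into the centre, and the auxiliary rates are eliminated afterwards.
\begin{enumerate}
\item The proof in~\cite{AOJ} uses typical sets, and quotes the packing and mutual covering lemmas~\cite{EGK}.
\item Without side information, the one-shot bounds of Yassaee, Aref, and Gohari~\cite{YAG} and of Liu, Cuff, and Verd\'u~\cite{LCV} replace typicality. Rate splitting and elimination are still needed to pass from these bounds to the five inequalities; see~\cite[Remark~11]{LCV}.
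\end{enumerate}
\item The encoder chooses the centre, and no message is split.
\begin{enumerate}
\item Minero and Kim~\cite{MK}, for correlated sources, use a multivariate covering lemma followed by Fourier--Motzkin elimination.
\item Bracher and Wigger~\cite{BW}, for the semideterministic channel with side information, use a bin of centres with a fixed number of satellites on each. Their encoder searches three bins for a jointly typical triple.
\end{enumerate}
\end{enumerate}
Marton's bound has also been derived by random binning~\cite{OSRB} and by Poisson matching~\cite{LA}.

\subsection{Contributions}
We start from a bin of centres, as in~\cite{BW}, and make one change: each satellite picks its centre independently and uniformly from the bin. This has two effects. First, given the centres, the encoder faces just two independent i.i.d.\ lists, as in Marton coding without a common layer. Second, the mean number of satellites per centre may be less than one. This allows a single explicit choice of codebook sizes to serve the whole region, so that nothing has to be eliminated.

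The other ingredients are borrowed. The side information is placed in the common layer as in~\cite{AOJ}. Lemma~\ref{lem} is the Jensen argument of~\cite{YAG}, which is known to yield a covering lemma~\cite{LCV2}. Encoding by minimising a conditional error probability appears in~\cite{LCV}, and Markov's inequality is used for decoding errors as in~\cite{LF}. All of these steps are proved below.

\section{System Model}
The channel $p(y_1,y_2|x)$ is memoryless. All alphabets, including the auxiliary ones, are finite unless stated otherwise. We write $[N]=\{1,\ldots,N\}$ and take logarithms to base two.

There are five independent messages, with $M_j$ uniform on $\M_j=[\lceil 2^{nR_j}\rceil]$ and $R_j\ge0$. A code of length $n$ maps them to an input $X^n$. Receiver~1 estimates $(M_1,M_2,M_4)$ from $(Y_1^n,M_5)$, and receiver~2 estimates $(M_1,M_3,M_5)$ from $(Y_2^n,M_4)$.

\begin{definition}
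We call $(R_1,\ldots,R_5)$ \emph{achievable} if, for some sequence of codes, the probability that either estimate is wrong vanishes as $n\to\infty$. The achievable tuples and their limits form the \emph{capacity region}.
\end{definition}

\begin{definition}
The channel is \emph{deterministic} if $X$ determines $(Y_1,Y_2)$. It is \emph{more capable} if $I(X;Y_2)\le I(X;Y_1)$ under every $p(x)$.
\end{definition}

\begin{figure*}[t]
\begin{align}
R_1+R_2+R_4&<I(U_0,U_1;Y_1),\label{m1}\\
R_1+R_3+R_5&<I(U_0,U_2;Y_2),\label{m2}\\
R_1+R_2+R_3+R_4&<I(U_0,U_1;Y_1)+I(U_2;Y_2|U_0)-I(U_1;U_2|U_0),\label{m3}\\
R_1+R_2+R_3+R_5&<I(U_0,U_2;Y_2)+I(U_1;Y_1|U_0)-I(U_1;U_2|U_0),\label{m4}\\
2R_1+R_2+R_3+R_4+R_5&<I(U_0,U_1;Y_1)+I(U_0,U_2;Y_2)-I(U_1;U_2|U_0).\label{m5}
\end{align}
\hrulefill
\end{figure*}

\section{Proposed Scheme and Inner Bound}
This section proves the inner bound of~\cite{AOJ}, stated as Theorem~\ref{inner}.

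\begin{theorem}\label{inner}
Fix any $p(u_0,u_1,u_2)$ and any function $\gamma$, and let $X=\gamma(U_0,U_1,U_2)$ be the input of a discrete memoryless broadcast channel. Every rate tuple satisfying \eqref{m1}--\eqref{m5} is achievable.
\end{theorem}

The proof uses one lemma, which compares the best pair from two independent lists with a jointly drawn pair.

\begin{lemma}\label{lem}
Let $(A,B)\sim q(a,b)$ on a finite set, and put $r(a,b)=q(a,b)/(q(a)q(b))$. Let $A_1,\ldots,A_{N_1}\sim q(a)$ and $B_1,\ldots,B_{N_2}\sim q(b)$ be mutually independent. For every function $g$ with values in $[0,1]$,
\[
\E\max_{j,l}g(A_j,B_l)\ge \E g(A,B)-\E\min\Big\{1,\frac{r(A,B)}{N_1N_2}\Big\}.
\]
\end{lemma}

\begin{IEEEproof}
Let $Z=\sum_{j,l}r(A_j,B_l)$. Given $(A_1,B_1)$, each term with $(j,l)\ne(1,1)$ has mean one, because $\sum_a q(a)r(a,b)=\sum_b q(b)r(a,b)=1$. The maximum is at least the average with weights $r(A_j,B_l)/Z$, read as zero if $Z=0$. By symmetry, and then Jensen's inequality for $1/Z$,
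\begin{align*}
\E\max_{j,l}g(A_j,B_l)
&\ge N_1N_2\,\E\frac{r(A_1,B_1)\,g(A_1,B_1)}{Z}\\
&\ge N_1N_2\,\E\frac{r(A_1,B_1)\,g(A_1,B_1)}{N_1N_2+r(A_1,B_1)}\\
&=\E\frac{g(A,B)}{1+r(A,B)/(N_1N_2)}.
\end{align*}
Finally, $g/(1+t)\ge g-\min\{1,t\}$ for $t\ge0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{inner}]
Bold letters are sequences of length $n$. On these, $\gamma$ acts letter by letter, and $p$ refers to the $n$-fold product of the law of $(U_0,U_1,U_2,Y_1,Y_2)$.

(\textit{Codebook Sizes}) Put
\begin{equation}\label{sizes}
\begin{aligned}
S_1&=I(U_0,U_1;Y_1)-R_1-R_2-R_4-\delta,\\
S_2&=I(U_0,U_2;Y_2)-R_1-R_3-R_5-\delta,\\
S_0&=S_1+S_2-I(U_1;U_2|U_0)-\delta.
\end{aligned}
\end{equation}
At $\delta=0$, inequalities \eqref{m1}, \eqref{m2}, and \eqref{m5} say that $S_1$, $S_2$, and $S_0$ are positive, while \eqref{m4} and \eqref{m3} say that
\begin{equation}\label{cloud}
\begin{aligned}
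R_2+S_1-S_0&<I(U_1;Y_1|U_0),\\
R_3+S_2-S_0&<I(U_2;Y_2|U_0).
\end{aligned}
\end{equation}
Fix $\delta>0$ small enough to preserve these five statements, and let $N_i=\lceil2^{nS_i}\rceil$. Positivity gives $\frac1n\log N_i\to S_i$.

(\textit{Codebook Construction}) For each $w=(m_1,m_4,m_5)$ and $k\in[N_0]$, independently draw a centre $\bc(w,k)\sim p(\bu_0)$. For each $(w,m_2)$, draw a list $\mathcal{L}_1(w,m_2)$ of $N_1$ entries. An entry is a pair $(k,\bu_1)$, with $k$ uniform on $[N_0]$ and the satellite $\bu_1$ drawn from $p(\bu_1|\bc(w,k))$. In the same way, for each $(w,m_3)$, draw a list $\mathcal{L}_2(w,m_3)$ of $N_2$ entries $(k,\bu_2)$. Given the centres, all entries are independent.

(\textit{Decoding}) Receiver $i$ examines the lists $\mathcal{L}_i(w,\cdot)$ for all $w$ that agree with its side information. It gives the entry $(k,\bu_i)$ the score $p(\by_i|\bc(w,k),\bu_i)$. It reads its messages from the label of the first list that contains an entry of highest score.

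(\textit{Encoding}) For each message tuple, send an input sequence that maximises the probability that both decoders are correct.

(\textit{Error Analysis}) Fix $(w,m_2,m_3)$. Call $\mathcal{L}_1(w,m_2)$ and $\mathcal{L}_2(w,m_3)$ the \emph{true lists}, and call the entries of the other lists that a receiver examines its \emph{rivals}. Let $\mathcal{F}$ be the whole codebook except the true lists.

Given $\mathcal{F}$, define $g(a,b)$ for $a=(k,\bu_1)$ and $b=(k',\bu_2)$ as follows. If $k\ne k'$, it is zero. If $k=k'$, it is the probability, under the input $\gamma(\bc(w,k),\bu_1,\bu_2)$, that $a$ strictly outscores all rivals at receiver~1 and $b$ does so at receiver~2. When $a$ and $b$ lie in the true lists, this event makes both decoders correct. The code therefore succeeds with probability at least the maximum of $g$ over the true lists.

To apply Lemma~\ref{lem}, draw $K$ uniformly from $[N_0]$, independently of the codebook, and set $\bU_0=\bc(w,K)$. Draw $(\bU_1,\bU_2,\bY_1,\bY_2)$ afresh from $p(\cdot|\bU_0)$, and put $A=(K,\bU_1)$ and $B=(K,\bU_2)$. Given $\mathcal{F}$, the true lists consist of independent copies of $A$ and of $B$, and $r(A,B)/(N_1N_2)$ equals
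\[
\alpha_0=\frac{N_0}{N_1N_2}\,\frac{p(\bU_1,\bU_2|\bU_0)}{p(\bU_1|\bU_0)\,p(\bU_2|\bU_0)}.
\]
Let $\mathcal{E}_i$ be the event that, on the output $\bY_i$, some rival at receiver $i$ scores at least $p(\bY_i|\bU_0,\bU_i)$. Then $\E g(A,B)=1-P(\mathcal{E}_1\cup\mathcal{E}_2)$. Applying the lemma given $\mathcal{F}$ and averaging, we find that the mean error probability is at most
\begin{equation}\label{total}
\E\min\{1,\alpha_0\}+P(\mathcal{E}_1)+P(\mathcal{E}_2).
\end{equation}

Now condition only on $K$ and $\mathbf{D}=(\bU_0,\bU_1,\bU_2,\bY_1,\bY_2)$. This fixes the centre with index $(w,K)$, and the rest of the codebook is still generated by the rule above. A rival at receiver~1 that picks this centre has mean score
\[
\sum_{\bu_1}p(\bu_1|\bU_0)\,p(\bY_1|\bU_0,\bu_1)=p(\bY_1|\bU_0).
\]
For any other index the centre is averaged too, and the mean score is $p(\bY_1)$. At most $|\M_2|N_1$ rivals share $w$, and each of them picks $K$ with probability $1/N_0$. There are at most $|\M_1||\M_2||\M_4|N_1$ rivals in all. Markov's inequality for the sum of their scores gives $P(\mathcal{E}_1)\le\E\min\{1,\alpha_1+\beta_1\}$, where
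\begin{align*}
\alpha_1&=\frac{|\M_2|N_1}{N_0}\,\frac{p(\bY_1|\bU_0)}{p(\bY_1|\bU_0,\bU_1)},\\
\beta_1&=|\M_1||\M_2||\M_4|N_1\,\frac{p(\bY_1)}{p(\bY_1|\bU_0,\bU_1)}.
\end{align*}

Unconditionally, $\mathbf{D}$ has the product law $p$. By the weak law of large numbers and \eqref{sizes}, both $\frac1n\log\alpha_0$ and $\frac1n\log\beta_1$ tend to $-\delta$ in probability. Likewise, $\frac1n\log\alpha_1$ tends to $R_2+S_1-S_0-I(U_1;Y_1|U_0)$, which is negative by \eqref{cloud}. So the first two terms of \eqref{total} vanish. The third vanishes by the same argument with $(\M_3,\M_5,N_2)$ in place of $(\M_2,\M_4,N_1)$. These bounds do not depend on the messages, so some sequence of codebooks has vanishing average error probability.
\end{IEEEproof}

The same proof covers standard Borel alphabets and measurable $\gamma$, provided that the mutual informations in \eqref{m1}--\eqref{m5} are finite. Read $p(\by_i|\cdot)$ as a density with respect to the law of $\bY_i$, and $r$ as a Radon--Nikodym derivative. Let the encoder maximise over the finitely many inputs formed from the true lists, sending a fixed sequence if there are none.

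\section{Capacity Results}
For completeness, this section derives the two capacity theorems of~\cite{AOJ}, stated as Theorems~\ref{det} and~\ref{mc}. The auxiliary variables are chosen as in that paper. We make explicit the assumption that the channel to each receiver has positive capacity. Without it, the strict inequalities below have no solution.

\begin{theorem}\label{det}
For a deterministic channel with finite alphabets and positive capacity to each receiver, the capacity region is the closure of the union, over $p(u,x)$, of the tuples with
\begin{align}
R_1+R_2+R_4&<H(Y_1),\label{d1}\\
R_1+R_3+R_5&<H(Y_2),\label{d2}\\
R_1+R_2+R_3+R_4&<H(Y_1)+H(Y_2|U,Y_1),\label{d3}\\
R_1+R_2+R_3+R_5&<H(Y_2)+H(Y_1|U,Y_2),\label{d4}
\end{align}
\begin{multline}
2R_1+R_2+R_3+R_4+R_5\\
<I(U;Y_1)+H(Y_2)+H(Y_1|U,Y_2).\label{d5}
\end{multline}
\end{theorem}

The converse is in Appendix~A.

\begin{IEEEproof}
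(\textit{Achievability}) Take $(U_0,U_1,U_2)=(U,Y_1,Y_2)$, and let $\gamma(u,y_1,y_2)$ be an input that produces $(y_1,y_2)$ whenever one exists. Then \eqref{m1}--\eqref{m5} become \eqref{d1}--\eqref{d5}.
\end{IEEEproof}

\begin{theorem}\label{mc}
For a more capable channel with finite alphabets and positive capacity to each receiver, the capacity region is the closure of the union, over $p(u,x)$, of the tuples with
\begin{align}
R_1+R_3+R_5&<I(U;Y_2),\label{c1}\\
R_1+R_2+R_3+R_5&<I(U;Y_2)+I(X;Y_1|U),\label{c2}\\
R_1+R_2+R_3+R_4&<I(X;Y_1).\label{c3}
\end{align}
\end{theorem}

The converse is in Appendix~B.

\begin{IEEEproof}
(\textit{Achievability}) Take $U_0=U$, $U_1=X$, and $U_2$ constant. Then \eqref{m2}, \eqref{m4}, and \eqref{m3} become \eqref{c1}, \eqref{c2}, and \eqref{c3}. Inequality \eqref{m1} follows from \eqref{c3}, and \eqref{m5} follows from the sum of \eqref{c1} and \eqref{c3}.
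\end{IEEEproof}

\subsection{Discussion on Prior Proofs}
The proof in~\cite{AOJ} has two splitting rates and two binning rates. It obtains five conditions on them from the packing and mutual covering lemmas, and then eliminates the four rates. Three of those conditions together force
\[
I(U_1;U_2|U_0)<I(U_1;Y_1|U_0)+I(U_2;Y_2|U_0),
\]
which is not a hypothesis of Theorem~\ref{inner}. The asymptotic conditions obtained from~\cite{YAG,LCV} carry the same restriction. A complete proof along these lines thus needs a second, easy case: when the restriction fails, \eqref{m3} and \eqref{m4} show that $U_0$ alone can carry all the messages.

In our proof, the choice \eqref{sizes} replaces the splitting, the elimination, and the second case. It makes each list as long as its receiver can tolerate, and the centres as numerous as the encoder can tolerate. This choice is not always available when every centre carries a fixed number of satellites, as in~\cite{BW}. The mean numbers of satellites per centre have the exponents on the left of \eqref{cloud}, and these can be negative. The second one is negative already in Theorem~\ref{mc}, where $I(U_2;Y_2|U_0)=0$. With random attachment, their signs play no role.

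\section{Conclusion}
We proved the inner bound of~\cite{AOJ} with a code whose satellites choose their centres at random. Three inequalities of the bound make the codebook exponents positive, and the other two limit the competition within a cloud. The error analysis consists of one use of Jensen's inequality, one use of Markov's inequality per receiver, and the law of large numbers.

\section*{Appendix A}
This appendix proves the converse of Theorem~\ref{det}. Both appendices condense the arguments of~\cite{AOJ}, which go back to~\cite{Han,EG}, by writing the Csisz\'ar sum identity in its telescoping form.

\begin{IEEEproof}
(\textit{Converse Proof}) Take a sequence of codes with vanishing error probability, and write $\lesssim$ for an inequality up to a term that vanishes as $n\to\infty$. Let $Q$ be uniform on $[n]$ and independent of all else, and put $(X,Y_1,Y_2)=(X_Q,Y_{1,Q},Y_{2,Q})$. For a collection $T$ of messages, let
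\[
U=(Q,T,Y_1^{Q-1},Y_{2,Q+1}^n).
\]
Given $(U,X)$, the outputs $(Y_1,Y_2)$ follow the channel law. For $j\in[n]$, the chain rule gives
\begin{multline*}
H(Y_1^{j},Y_{2,j+1}^n|T)-H(Y_1^{j-1},Y_{2,j}^n|T)\\
=H(Y_1|U,Q=j)-H(Y_2|U,Q=j).
\end{multline*}
Summing over $j$ shows that
\[
d=\tfrac1nH(Y_i^n|T)-H(Y_i|U)
\]
is the same for $i=1,2$. Also $d\ge0$, by the chain rule and because conditioning reduces entropy. Since $H(Y_i^n)\le nH(Y_i)$ and $H(Y_i^n|X^n,T)=nH(Y_i|X,U)$, every discrete memoryless channel satisfies
\begin{equation}\label{single}
\begin{aligned}
\tfrac1nI(T;Y_i^n)&\le I(U;Y_i)-d,\\
\tfrac1nI(X^n;Y_i^n|T)&=I(X;Y_i|U)+d.
\end{aligned}
\end{equation}

Now take $T=(M_1,M_4,M_5)$. Fano's inequality gives \eqref{d1} and \eqref{d2} with $\lesssim$ in place of $<$. With \eqref{single}, it also gives
\begin{align*}
R_1+R_4&\lesssim I(U;Y_1)-d,\\
R_1+R_5&\lesssim I(U;Y_2)-d,\\
R_2+R_3&\lesssim\tfrac1nH(Y_1^n,Y_2^n|T)\le H(Y_1,Y_2|U)+d.
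\end{align*}
The last step uses $H(Y_2^n|T,Y_1^n)\le nH(Y_2|U,Y_1)$, which is the chain rule in reverse time order with some conditioning dropped. Adding the third line to the first, to the second, and to both gives \eqref{d3}, \eqref{d4}, and \eqref{d5} with $\lesssim$.

It remains to make the inequalities strict. With probability $\lambda\in(0,1)$, replace $(U,X)$ by $(X^*,X^*)$, where $X^*$ is uniform on the input alphabet, and record in $U$ whether this was done. By concavity of entropy and the positive capacities, each right-hand side becomes at least $1-\lambda$ times its old value plus $\lambda$ times a positive constant. For large $n$, the tuple $(1-\lambda)(R_1,\ldots,R_5)$ therefore satisfies \eqref{d1}--\eqref{d5}. Let $\lambda\to0$.
\end{IEEEproof}

\section*{Appendix B}
This appendix proves the converse of Theorem~\ref{mc}, in the notation of Appendix~A.

\begin{IEEEproof}
(\textit{Converse Proof}) For $T=(M_1,M_3,M_4,M_5)$, Fano's inequality and \eqref{single} give
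\begin{align*}
R_1+R_3+R_5&\lesssim I(U;Y_2)-d,\\
R_2&\lesssim I(X;Y_1|U)+d.
\end{align*}
These yield \eqref{c1} and \eqref{c2} with $\lesssim$. For $T'=(M_1,M_2,M_4,M_5)$, with the corresponding $U'$ and $d'$ and the same $X$,
\begin{align*}
R_1+R_2+R_4&\lesssim I(U';Y_1)-d',\\
R_3&\lesssim I(X;Y_2|U')+d'.
\end{align*}
The more capable property, applied for each value of $U'$, gives $I(X;Y_2|U')\le I(X;Y_1|U')$. Adding the two lines thus yields \eqref{c3} with $\lesssim$. The last paragraph of Appendix~A now applies unchanged to \eqref{c1}--\eqref{c3}.
\end{IEEEproof}

\end{document}
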